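# Counting with Coins: A Short Proof of the Capacity Theorems for Error-Tolerant Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Venkatesh showed that a recurrent network of $n$ threshold neurons has capacity $2n/(1-2\epsilon)$ under the random error protocol, and that capacity stays linear in $n$ when the errors may be placed freely. His proof depends on Füredi's theorem on random polytopes and on the Kahn–Komlós–Szemerédi bound for singular random sign matrices. We give a self-contained proof that needs neither. The probability of separating randomly labeled points is identified with the probability of a linear-algebraic property of a random subset of the points, and that property is governed by the size of the subset. The capacity theorems for recurrent networks follow with their original hypotheses and constants.**

***Index Terms*—Associative memory, broken circuit, capacity, error tolerance, linear separability.**

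## I. Introduction

HOW much must one know about random matrices to determine how many memories a neural network can hold? Venkatesh [1] considered $n$ threshold neurons storing random binary memories, with each memory component declared a don't-care with probability $2\epsilon$. His main theorem gives the capacity as exactly $2n/(1-2\epsilon)$. Companion theorems give linear lower and upper bounds when any $\epsilon n$ components of each memory may be wrong.

For a single neuron with inputs in general position, such questions are answered by the counting formula of Schläfli [2], Wendel [3], and Cover [4]; see Venkatesh and Psaltis [5] for the error-tolerant case. Binary memories need not be in general position, and this is the difficulty. Füredi [6] showed that the classical separation probability remains correct up to $O(n^{-1/2})$, an error too large to sum over $n$ neurons. In [1] the error is made exponentially small by inserting into Füredi's proof the theorem of Kahn, Komlós, and Szemerédi [7] that a random sign matrix is singular with exponentially small probability. Tikhomirov [8] has since obtained an exponentially accurate formula for symmetric subgaussian entries, using nets and Littlewood–Offord estimates.

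These results are accurate even at the threshold, which is more than a capacity theorem requires. We use instead a classical count, valid for any points whatever: the separable labelings are exactly as numerous as certain subsets of the points, here called *free*. A random labeling can therefore be traded for a random subset, of size about $(1/2-\epsilon)m$ when there are $m$ memories. Above capacity this subset is too large to be free. Below capacity its span has codimension proportional to $n$. It is then free with high probability, because a subspace of codimension $t$ contains at most a fraction $2^{-t}$ of the cube.

Both ingredients are old, and both are proved below. The count is the no-broken-circuit form of the region formula for hyperplane arrangements (Whitney [9], Winder [10], Zaslavsky [11]). The subspace bound is usually credited to Odlyzko [12]. Region counts have also been combined with finer facts about random spans to enumerate threshold functions, by Zuev [13] and recently by Xie [14]. What appears to be new is the use of a random free subset to obtain the sharp capacity, with exponentially small failure probability, from the subspace bound alone.

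*Organization:* Section II recalls the model. Section III contains the argument just described. Section IV deduces the capacity theorems, numbered as in [1]. Section V records two by-products.

*On Notation:* We write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$, with $\operatorname{sgn}0=1$ and $\operatorname{span}\emptyset=\{0\}$. Logarithms are natural, and $H(c)=-c\log c-(1-c)\log(1-c)$, with $H(0)=0$.

## II. Error Tolerance: Protocols

### A. Formal Neurons and Networks

A network is a real $n\times n$ matrix $[w_{ij}]$ with zero diagonal. The memories $\boldsymbol u^1,\dots,\boldsymbol u^m$ are independent and uniform on $\mathbb B^n$. The *output* of neuron $i$ on memory $\alpha$ is $\operatorname{sgn}\sum_{j\ne i}w_{ij}u_j^\alpha$, and the neuron *errs* if this differs from $u_i^\alpha$. The weights of different neurons may be chosen separately.

Given vectors $\boldsymbol x^\alpha\in\mathbb R^N$ indexed by $A\subseteq[m]$, a labeling $(v^\alpha)\in\mathbb B^A$ is *separated* by $\boldsymbol w\in\mathbb R^N$ if $v^\alpha\langle\boldsymbol w,\boldsymbol x^\alpha\rangle>0$ for all $\alpha\in A$. It is *separable* if such a $\boldsymbol w$ exists.

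The convention $\operatorname{sgn}0=1$ costs one dimension. Define the *padded inputs* of neuron $i$ to be the memories with their $i$th components overwritten by $1$. Whatever its weights, the outputs of neuron $i$ form a separable labeling of its padded inputs: give coordinate $i$ a positive weight smaller than every nonzero $|\sum_{j\ne i}w_{ij}u_j^\alpha|$.

### B. Random Error Protocol

Fix $0\le\epsilon<1/2$. Form sets $A_1,\dots,A_n\subseteq[m]$ by placing each $\alpha$ in each $A_i$ with probability $1-2\epsilon$. These choices are independent of one another and of the memories. The components $u_i^\alpha$ with $\alpha\notin A_i$ are the don't-cares.

EVENT $\mathcal R_\epsilon(n,m)$: *In some network, no neuron $i$ errs on any memory $\alpha\in A_i$.*

### C. Exhaustive Error Protocol

Here only the number of errors is restricted.

EVENT $\mathcal E_\epsilon(n,m)$: *In some network, at most $\epsilon n$ neurons err on each memory.*

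### D. Capacity Functions

*Definition 2.1:* A sequence $C(n)$ is a *lower capacity function* for an event if, for every fixed $0<\lambda<1$, the probability of the event tends to $1$ as $n\to\infty$ with $m\le(1-\lambda)C(n)$. It is an *upper capacity function* if, for every such $\lambda$, the probability tends to $0$ when $m\ge(1+\lambda)C(n)$. It is a *capacity function* if it is both.

## III. Technical Preliminaries

We begin with two textbook binomial estimates, the first due to Hoeffding [15].

*Lemma 3.1:* If $X$ is binomial with parameters $m$ and $p$, and $t\ge0$, then

$$\boldsymbol P\{X\ge mp+t\}\le e^{-2t^2/m},\qquad \boldsymbol P\{X\le mp-t\}\le e^{-2t^2/m}.\tag{1}$$

For $0\le c\le1/2$,

$$\sum_{k\le cm}\binom mk\le e^{mH(c)}.\tag{2}$$

*Proof:* The function $\psi(s)=\log(1-p+pe^s)$ satisfies $\psi(0)=0$, $\psi'(0)=p$, and $\psi''=\psi'(1-\psi')\le1/4$. Hence $\boldsymbol E\,e^{s(X-mp)}\le e^{ms^2/8}$, and Markov's inequality with $s=\pm4t/m$ gives (1). For (2), use $\sum_k\binom mk c^k(1-c)^{m-k}=1$ and note that $c^k(1-c)^{m-k}\ge e^{-mH(c)}$ when $k\le cm$. ∎

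Given vectors $\boldsymbol x^\alpha\in\mathbb R^N$, $\alpha\in A$, call a subset $S\subseteq A$ *free* if

$$\boldsymbol x^\alpha\notin\operatorname{span}\{\boldsymbol x^\beta:\beta\in S,\ \beta<\alpha\}\qquad\text{for every }\alpha\in A.\tag{3}$$

Note that $\alpha$ ranges over all of $A$. Taking $\alpha\in S$ shows that a free set indexes linearly independent vectors, so it has at most $N$ elements.

*Lemma 3.2:* For any vectors $\boldsymbol x^\alpha\in\mathbb R^N$, $\alpha\in A$, the number of separable labelings equals the number of free subsets.

*Proof:* For a subspace $L$ and a set $I\subseteq A$, let $r(L,I)$ count the labelings of $I$ separated by some $\boldsymbol w\in L$. In particular, $r(L,\emptyset)=1$. For nonempty $I$, put $\alpha=\min I$, $I'=I\setminus\{\alpha\}$, and $L'=L\cap(\boldsymbol x^\alpha)^\perp$. Then

$$r(L,I)=\begin{cases}0&\text{if }\boldsymbol x^\alpha\perp L,\\ r(L,I')+r(L',I')&\text{otherwise.}\end{cases}\tag{4}$$

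The first case is clear. In the second, take a labeling counted by $r(L,I')$. The vectors of $L$ that separate it form a nonempty convex set, open in $L$. If this set meets the hyperplane $L'$, then $\langle\boldsymbol w,\boldsymbol x^\alpha\rangle$ takes both signs on it, by openness. If not, it takes exactly one sign, by convexity. Thus the labelings counted by $r(L',I')$ extend to $I$ in two ways and the others in one, which proves (4).

Now expand $r(\mathbb R^N,A)$ by (4), and index each branch by the set $S$ of indices at which it takes the second summand. A branch arrives at $\alpha$ with $L=\{\boldsymbol x^\beta:\beta\in S,\ \beta<\alpha\}^\perp$, so it vanishes there exactly when (3) fails at $\alpha$. The surviving branches are therefore the free sets, and each contributes $1$. ∎

*Remark:* Recurrence (4) is Schläfli's. In matroid language, the free sets are those containing no broken circuit, where a circuit is broken by removing its largest element.

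The next lemma takes the place of [6] and [7].

*Lemma 3.3:* Let $0<p\le1/2$ and $0<\lambda<1$. Take three independent objects: a random sequence $\boldsymbol x^1,\dots,\boldsymbol x^m$ in $\mathbb R^N$, a uniform labeling in $\mathbb B^m$, and a set $A$ containing each element of $[m]$ independently with probability $2p$. Let $Q$ be the probability that the labeling, restricted to $A$, is separable.

a) If $mp\ge(1+\lambda)N$, then $Q\le e^{-p\lambda^2N}$.

b) If $mp\le(1-\lambda)N$ and the $\boldsymbol x^\alpha$ are independent and uniform on $\mathbb B^N$, then

$$1-Q\le e^{-p\lambda^2N/2}+m\,2^{-\lambda N/2}.$$

*Proof:* Form $S\subseteq A$ by tossing a fair coin for each element of $A$. Given $A$ and the vectors, the restricted labeling and the set $S$ are each uniform over $2^{|A|}$ possibilities. By Lemma 3.2,

$$Q=\boldsymbol P\{S\text{ is free}\}.\tag{5}$$

The pair $(A,S)$ is independent of the vectors, and $|S|$ is binomial with parameters $m$ and $p$.

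a) A free set has at most $N$ elements. Since $mp-N\ge\lambda N$ and $p-N/m\ge p\lambda/2$, (1) gives

$$Q\le\boldsymbol P\{|S|\le N\}\le e^{-2(mp-N)^2/m}\le e^{-p\lambda^2N}.$$

b) By (1) and $N/m\ge p$, the probability that $|S|>(1-\lambda/2)N$ is at most $e^{-p\lambda^2N/2}$. Fix $A$ and $S$ with $|S|\le(1-\lambda/2)N$. A subspace of dimension $k$ contains at most $2^k$ points of $\mathbb B^N$, because some $k$ coordinates determine its elements. The span in (3) has dimension at most $|S|$ and depends only on vectors preceding $\boldsymbol x^\alpha$. It therefore contains $\boldsymbol x^\alpha$ with probability at most $2^{|S|-N}\le2^{-\lambda N/2}$. Summing over $\alpha\in A$ completes the proof. ∎

## IV. Error Tolerance: Capacities

Throughout, $p=1/2-\epsilon$, so that $2n/(1-2\epsilon)=n/p$.

### A. Random Error Protocol

*Theorem 4.1:* Let $0\le\epsilon<1/2$. The event $\mathcal R_\epsilon(n,m)$ has capacity function $2n/(1-2\epsilon)$. On both sides of capacity the convergence is exponentially fast in $n$.

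*Proof:* Suppose $mp\ge(1+\lambda)n$. Apply Lemma 3.3a), with $N=n$, to the padded inputs of neuron $1$, the labels $u_1^\alpha$, and the set $A_1$. This gives

$$\boldsymbol P\{\mathcal R_\epsilon(n,m)\}\le e^{-p\lambda^2n}.$$

Suppose $mp\le(1-\lambda)n$. Then $mp\le(1-\lambda/2)(n-1)$ once $\lambda n\ge2$. For each $i$, apply Lemma 3.3b), with $N=n-1$, to the memories with component $i$ deleted, the labels $u_i^\alpha$, and the set $A_i$. A separating vector supplies the weights of neuron $i$. Summing the failure probabilities over the neurons gives

$$1-\boldsymbol P\{\mathcal R_\epsilon(n,m)\}\le n\left(e^{-p\lambda^2(n-1)/8}+\frac np\,2^{-\lambda(n-1)/4}\right).\qquad∎$$

Setting $\epsilon=0$ yields the error-free case.

*Corollary 4.2:* The event that some network has every memory as a fixed point has capacity function $2n$.

### B. Exhaustive Error Protocol

As in [1], the lower bound comes from running the random protocol with a slightly smaller parameter. One point needs care. The target of each neuron is an input to the others, so errors on don't-cares need not be independent. We obtain independence by removing a vanishing fraction of the connections.

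*Theorem 4.3:* Let $0\le\epsilon<1/2$. The event $\mathcal E_\epsilon(n,m)$ has lower capacity function $2n/(1-2\epsilon)$.

*Proof:* By Corollary 4.2 we may assume $\epsilon>0$. Let $mp\le(1-\lambda)n$. Fix $0<\epsilon'<\epsilon$ so close to $\epsilon$ that $p'=1/2-\epsilon'$ satisfies $(1-\lambda)p'/p\le1-\lambda/2$, and draw the sets $A_i$ with parameter $\epsilon'$.

Partition the neurons into groups of sizes between $\sqrt n$ and $3\sqrt n$, and set the weights within each group to zero. Each neuron keeps $N\ge n-3\sqrt n$ inputs, so $mp'\le(1-\lambda/3)N$ for large $n$. Choose the weights of neuron $i$ by a fixed rule that reads only these inputs, the set $A_i$, and the labels $u_i^\alpha$ with $\alpha\in A_i$. The rule returns a separating vector if there is one, and zero otherwise. By Lemma 3.3b) and a union bound, with probability tending to $1$ all errors fall on don't-cares.

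Fix a group $G$ and an index $\alpha$, and condition on the components outside $G$ of all the memories. For $i\in G$, let $Z_i$ indicate that $\alpha\notin A_i$ and neuron $i$ errs on memory $\alpha$. Each $Z_i$ is now a function of $A_i$ and $u_i^1,\dots,u_i^m$ alone, so the $Z_i$ are independent. When $\alpha\notin A_i$, the output of neuron $i$ does not depend on $u_i^\alpha$, so $\boldsymbol P\{Z_i=1\}=2\epsilon'\cdot\frac12=\epsilon'$. By (1),

$$\boldsymbol P\Big\{\sum_{i\in G}Z_i>\epsilon|G|\Big\}\le e^{-2(\epsilon-\epsilon')^2\sqrt n}.$$

There are $O(n^2)$ pairs $(G,\alpha)$. Hence, with probability tending to $1$, every memory has at most $\epsilon|G|$ errors in every group $G$, and at most $\epsilon n$ in total. ∎

The upper bound is the union bound of [1], with Lemma 3.2 supplying the count.

*Theorem 4.4:* Let $0\le\epsilon<1/2$. Let $\gamma\in(0,1/2]$ solve $H(\gamma)+H(\epsilon)=\log2$, and put $\kappa_\epsilon=(1-2\epsilon)/(2\gamma)$. The event $\mathcal E_\epsilon(n,m)$ has upper capacity function $2\kappa_\epsilon n/(1-2\epsilon)=n/\gamma$.

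*Proof:* Let $n/m\le\gamma/(1+\lambda)$. A network witnessing $\mathcal E_\epsilon(n,m)$ makes at most $\epsilon nm$ errors, so one of its neurons makes at most $\epsilon m$.

Fix $i$ and condition on the padded inputs of neuron $i$. By Lemma 3.2 and (2), as its weights vary the neuron produces at most $\sum_{k\le n}\binom mk\le e^{mH(n/m)}$ output sequences. By (2) again, the uniform sequence $(u_i^1,\dots,u_i^m)$ lies within Hamming distance $\epsilon m$ of any given one with probability at most $2^{-m}e^{mH(\epsilon)}=e^{-mH(\gamma)}$. Since $H$ is strictly increasing on $[0,1/2]$ and $m\ge n$,

$$\boldsymbol P\{\mathcal E_\epsilon(n,m)\}\le n\,e^{-m[H(\gamma)-H(\gamma/(1+\lambda))]}\longrightarrow0.\qquad∎$$

*Remark:* The constant $\kappa_\epsilon$ is exactly that of [1, Theorem 4.4]. A numerical remark there bounds it by about $505$ for all $\epsilon$, but it is in fact unbounded. With $\delta=1-2\epsilon$, concavity of $H$ and $\log(1+x)\le x$ give

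$$\gamma\le H(\gamma)=\tfrac{1+\delta}2\log(1+\delta)+\tfrac{1-\delta}2\log(1-\delta)\le\delta^2,$$

so $\kappa_\epsilon\ge1/(2\delta)$. The figure $1010n/(1-2\epsilon)$ quoted in [1] thus follows from the theorem only for those $\epsilon$ with $\kappa_\epsilon\le505$.

## V. Extensions

The bounds in the proof of Theorem 4.1 hold for finite $n$, so $\lambda$ may shrink as $n$ grows. Both tend to zero for $\lambda=3\sqrt{\log n/(pn)}$. For fixed $\epsilon$, the transition therefore takes place within $O(\sqrt{n\log n})$ memories of $2n/(1-2\epsilon)$.

The cube enters Lemma 3.3 only through the subspace bound. Suppose instead that all input components are independent, and that none takes any single value with probability above $\theta<1$. Conditioning on $k$ determining coordinates shows that a subspace of dimension $k$ contains an input vector with probability at most $\theta^{N-k}$. Lemma 3.3b) then holds with $\theta^{\lambda N/2}$ in place of $2^{-\lambda N/2}$. A neuron with $N$ such inputs and independent uniform labels thus has capacity $2N/(1-2\epsilon)$ under the random protocol, with no symmetry or moment assumption on the inputs.

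## VI. Conclusions

Identity (5) explains the constant in the main theorem. A memory enters $S$ if it is not a don't-care and wins a fair toss, which happens with probability $1/2-\epsilon$. Capacity is reached when $S$ has as many elements as the neuron has inputs. The argument does not recover the exponentially accurate formulas of [6]–[8] at the threshold itself. The capacity theorems do not need them: one counting recurrence, the subspace bound, and binomial tails suffice.
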